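\documentclass[11pt,reqno]{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\fra}{\mathfrak{a}}
\newcommand{\eps}{\varepsilon}
\newcommand{\al}{\alpha}
\newcommand{\vr}{\varrho}
\newcommand{\iy}{\infty}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Chattering in the Finite-State Ergodic Master Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

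\begin{document}

\begin{abstract}
We consider monotone ergodic mean field games with finitely many states, finitely many actions, and positive transition rates. If the stationary equilibrium is fully mixed and the coupling has an invertible derivative there, the characteristics of the master equation reach it in finite time. We show that they may all need infinitely many switches of the optimal action to do so, as in Fuller's problem. This happens whenever a certain finite-dimensional variational inequality has no nonzero solution; under strong monotonicity and a generic nondegeneracy condition, it happens only then. In this fully mixed setting, the criterion can hold on an open set of couplings if the number of states is odd, and never holds if it is even. In potential games of this kind the distribution always arrives with a definite velocity. For rock--paper--scissors with a congestion cost $b\ge0$, the characteristics spiral if and only if $b<3$. The limiting ratio of the switching intervals is then a root of an explicit quartic, and for $0<b<3$ the master equation has no classical solution. With partial mixing, robust chattering occurs for every number of states $d\ge3$.
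\end{abstract}

\maketitle

\noindent{\bf Keywords:} Mean-field games, master equation, bang-bang control, Fuller phenomenon

\noindent{\bf AMS Classification:} 91A16, 49N80, 49K15, 34A60, 60J27

\tableofcontents

\section{Introduction}

The subject of this paper is the ergodic master equation of a mean field game (MFG) on the state space $[d]:=\{1,\dots,d\}$:
\begin{equation}\tag{ME}\label{ME}
\vr=H(x,\Delta_xU_0(\cdot,\eta))+\sum_{y,z\in[d]}\eta_yD^\eta_{yz}U_0(x,\eta)\,a_{yz}+F(x,\eta),\qquad a_y\in\Gamma(y,\Delta_yU_0(\cdot,\eta)).
\end{equation}
Here $\eta$ is the distribution of the players, $F$ is the mean field cost, $H$ is the Hamiltonian, and $\Gamma(y,\cdot)$ is the set of optimal rate vectors at $y$. The unknowns are the value $\vr$ and the potential function $U_0$. Cohen and Zell \cite{CZ} proved that \eqref{ME} is classically well posed when the rates range over an interval $[\fra_l,\fra_u]\subset(0,\iy)$, $F$ is regular and Lasry--Lions monotone, and $H$ is regular and locally uniformly concave.

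The last hypothesis excludes the simplest game on their action set, in which the rates are free of charge or priced linearly. In that game the optimal rates jump between $\fra_l$ and $\fra_u$, and one may ask: {\it how many times do the players switch before the population settles down?} We show that the answer can be ``infinitely many times, within a finite time,'' for every initial distribution other than the stationary one. This occurs with three states and an affine, strongly monotone $F$. We also give a criterion for it.

\subsection{Background}
MFGs go back to \cite{LL,HMC}. Their long time behavior was studied on finite state spaces by Gomes, Mohr, and Souza \cite{GMS} and by Cohen and Zell \cite{CZ,CZ2}, and on the torus by Cardaliaguet and Porretta \cite{CP}. Monotonicity was relaxed in \cite{CiP,CCDE}. The convergence results in these works use strictly concave (or convex) Hamiltonians, and the rates obtained are exponential. For games with finitely many actions, see \cite{DGG,Neu} on existence and stationary equilibria and \cite{EFCK} on computation. The perfect foresight dynamics of \cite{MM,HS} are close relatives. Nonclassical solutions of master equations are treated in \cite{Ber,BLL}.

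An optimal control with infinitely many switches in a finite time was found by Fuller \cite{Ful}, and Kupka \cite{Kup} showed that such extremals are stable under perturbation. In the standard theory \cite{ZB,ZLH}, this {\it chattering} comes from singular arcs of order two, where the control first appears in the fourth derivative of the switching function. The singularity met here has order one. What produces chattering is the asymmetry of the matrix that multiplies the control, which is possible because an equilibrium need not solve an optimization problem. The closest game-theoretic phenomenon we know is the spiraling of myopic best-response dynamics in rock--paper--scissors, studied by Gaunersdorfer and Hofbauer \cite{GH}. That is a learning process, whereas our trajectories are Nash equilibria. We are not aware of an earlier example of Fuller's phenomenon in a monotone MFG.

\subsection{Outline of the Paper and the Main Results}
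Two objects attached to the stationary equilibrium govern the answer. The first is the polytope $Z$ of velocities that the population can produce with actions that are optimal there. The second is the derivative $M$ of $F$. Suppose that $0$ is interior to $Z$ and that $M$ is invertible. Then each characteristic becomes stationary in finite time. If it arrives with a velocity $w$, then $w$ is a nonzero solution of
\begin{equation}\label{VI}
w\in Z,\qquad Mw\cdot(z-w)\le0\quad\text{for all }z\in Z.
\end{equation}

Theorem \ref{thm:main}, the main result, develops this observation. If \eqref{VI} has no nonzero solution, every nonstationary characteristic chatters. The converse holds under strong monotonicity and generic nondegeneracy. A degree argument shows that nonzero solutions always exist when $d$ is even. When $M$ is symmetric, every characteristic has an arrival velocity. With three states and strong monotonicity, either all nonstationary characteristics chatter on arrival or none does. Theorem \ref{thm:RPS} finds the exact threshold and the switching ratio for rock--paper--scissors with congestion. Theorem \ref{thm:partial} treats polytopes $Z$ of lower dimension, and yields open sets of examples for every $d\ge3$ in which almost every characteristic starting near the stationary distribution chatters.

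Several tools are borrowed. Arrival in finite time is familiar in optimal control \cite{SS,GSZ}, and here it is only a preliminary step. The duality identity is that of Lasry and Lions \cite{LL}, and its use for Lipschitz bounds under strong monotonicity is standard \cite{BLL0}. The symmetric case uses a monotonicity formula modeled on that of Weiss \cite{Wei}. The self-similar ansatz and the use of scaling together with uniqueness come from the analysis of Fuller's problem \cite{ZB}.

\subsection{Organization of the Paper}
Section \ref{sec:model} presents the model and the results, and Section \ref{sec:lemmas} collects preliminary lemmas. Section \ref{sec:props} proves two preparatory propositions. The three theorems are proved in Sections \ref{sec:main}, \ref{sec:RPS}, and \ref{sec:partial}.

\subsection{Notation and Basic Definitions}\label{sec:notation}
We follow the notation of \cite{CZ}, with $d\ge2$. The simplex is $\calP([d])$, its tangent space is $\calM_0:=\{m\in\R^d:\sum_xm_x=0\}$, and $\Pi$ is the orthogonal projection onto $\calM_0$. We write $\vec1$ for the vector of ones, $e_{xy}:=e_y-e_x$, and $\Delta_xu:=(u_y-u_x)_{y\in[d]}$. The derivative in the direction $e_{yz}$ is $D^\eta_{yz}$. The relative interior of a convex set is denoted by $\ri$. The rows of a matrix $a$ are $a_x$. We call $M$ positive definite if $Mm\cdot m>0$ for $m\ne0$, without assuming symmetry. The constants $c,C>0$, and those implicit in $O(\cdot)$, may change from line to line but do not depend on the initial distribution.

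Let $\mathcal R$ be a bounded upper semicontinuous set-valued map between Euclidean spaces with nonempty compact convex values. We use two facts from \cite{AC}. First, an inclusion $\dot\xi\in\mathcal R(\xi)$ has a solution from every initial point. Second, suppose that $\xi_k\to\xi$ and $y_k\to y$ locally uniformly, that the $y_k$ are equi-Lipschitz, and that the distance from $(\xi_k,\dot y_k)$ to the graph of $\mathcal R$ tends to zero a.e. Then $\dot y\in\mathcal R(\xi)$ a.e. We refer to this as the {\it closure theorem}. Measurable controls are recovered from inclusions by Filippov's selection lemma.

\section{The model and the main results}\label{sec:model}

\subsection{Description of the MFG}
A rate vector at $x$ is a vector $a\in\calM_0$ whose entries $a_y$, $y\ne x$, are the rates of jumping from $x$ to $y$. A player at $x$ selects $a$ from a set $\A_x$ and pays $f(x,a)+F(x,\mu(t))$ per unit time, where $\mu(t)$ is the distribution of the population. Set
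\[
H(x,p):=\min_{a\in\A_x}\{f(x,a)+a\cdot p\},\qquad \Gamma(x,p):=\argmin_{a\in\A_x}\{f(x,a)+a\cdot p\}.
\]
Since $a\cdot\Delta_xu=a\cdot u$, we abbreviate $H_x(u):=H(x,\Delta_xu)$ and $\Gamma_x(u):=\Gamma(x,\Delta_xu)$. We regard $H(u)$, $F(\eta)$, and $U_0(\eta)$ as vectors in $\R^d$.

\subsection{Assumptions}
The following hold throughout.
\begin{itemize}
\item[($A_1$)] There are $0<\fra_l<\fra_u$ such that $a_y\in[\fra_l,\fra_u]$ for all $a\in\A_x$ and $y\ne x$.
\item[($A_2$)] Each $\A_x$ is a polytope, and $f(x,\cdot)$ is a maximum of finitely many affine functions.
\item[($A_3$)] $F$ is $\mathcal C^1$ on $\calP([d])$, with a Lipschitz derivative $DF$.
\item[($A_4$)] For some $\lambda\ge0$ and all $\eta,\hat\eta\in\calP([d])$, $(F(\eta)-F(\hat\eta))\cdot(\eta-\hat\eta)\ge\lambda|\eta-\hat\eta|^2$.
\end{itemize}
Assumption ($A_2$) says that the players randomize over finitely many pure actions. It replaces the uniform concavity in \cite{CZ}. We speak of {\it free rates} when $f=0$ and every rate may be chosen independently in $[\fra_l,\fra_u]$. Strong monotonicity means $\lambda>0$, and is assumed only where stated.

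\subsection{The MFG Systems}
A long-run average cost does not see what happens in a bounded time. The transient behavior is described by the characteristics of \eqref{ME}, which solve the time-dependent ergodic system of \cite{CZ,CZ2}. With $u$ normalized to lie in $\calM_0$, it reads
\begin{equation}\tag{MFG}\label{MFG}
\begin{cases}
-\dot u=\Pi\big(H(u)+F(\mu)\big),\\
\dot\mu=\sum_{x\in[d]}\mu_x\al_x,\qquad \al_x(t)\in\Gamma_x(u(t))\ \text{ for a.e. }t.
\end{cases}
\end{equation}
A {\it path} is a Lipschitz solution $(u,\mu):\R_+\to\calM_0\times\calP([d])$, for some measurable $\al$, with $u$ bounded. By the usual verification argument, $\al$ is optimal against $\mu$ on every horizon $[0,L]$ with terminal cost $u(L)$, and hence also for the long-run average cost.

A {\it stationary solution} is a triple $(\bar\vr,\bar u,\bar\mu)\in\R\times\calM_0\times\calP([d])$ such that
\begin{equation}\label{stat}
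\bar\vr\,\vec1=H(\bar u)+F(\bar\mu),\qquad 0\in Z:=\sum_{x\in[d]}\bar\mu_x\Gamma_x(\bar u).
\end{equation}
We suppose that one is given. By ($A_1$), all $\bar\mu_x$ are positive. Define
\[
M:=\Pi DF(\bar\mu):\calM_0\to\calM_0,\qquad Z(v):=\argmin_{z\in Z}z\cdot v.
\]
Most of our results concern the {\it fully mixed} case:
\begin{equation}\tag{FM}\label{FM}
0\text{ is interior to }Z\text{ in }\calM_0,\quad\text{and }M\text{ is invertible.}
\end{equation}

\begin{proposition}[Paths]\label{prop:paths}\leavevmode
\begin{enumerate}[(i)]
\item A path starts from every $\eta\in\calP([d])$.
\item Under \eqref{FM}, each path has an arrival time $T\le C$ such that $(u,\mu)=(\bar u,\bar\mu)$ on $[T,\iy)$ and, on $[0,T]$,
\begin{equation}\label{rates}
c(T-t)\le|\mu(t)-\bar\mu|\le C(T-t),\qquad c(T-t)^2\le|u(t)-\bar u|\le C(T-t)^2.
\end{equation}
\item Under \eqref{FM}, for each $R>0$ there is $T_*$ with the following property. If $L>2T_*$, every solution of \eqref{MFG} on $[0,L]$ with $|u(L)|\le R$ coincides with a path on $[0,L-T_*]$ and is stationary on $[T_*,L-T_*]$.
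\end{enumerate}
\end{proposition}

By (iii), our statements about arrival under \eqref{FM} apply equally to finite-horizon equilibria with a long horizon and a bounded terminal cost.

\begin{definition}\label{def:chatter}
A path {\rm chatters at} $T>0$ if $\mu$ has no left derivative at $T$. It is {\rm regular at} $T$ if $\mu$ has a left derivative at $T$ and the sets $\Gamma_x(u(t))$ are constant on some interval $(T-\eps,T)$. Under \eqref{FM}, these words refer to the arrival time of a nonstationary path.
\end{definition}

If a path chatters at $T$, then no version of $\al$ has a left limit at $T$. In particular, $\al$ has infinite variation on every interval $(T-\eps,T)$.

\subsection{The Master Equation}
A pair $(\vr,U)$ is a {\it classical solution} if $U$ is $\mathcal C^1$ and, for every $\eta$, some choice of $(a_y)_{y\in[d]}$ satisfies \eqref{ME} for all $x$. In the spirit of \cite{BLL}, it is a {\it Lipschitz solution} if $U$ is Lipschitz and from every $\eta$ there starts a Lipschitz curve $\mu$ in $\calP([d])$ such that, a.e. on $\R_+$,
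\begin{equation}\label{lipsol}
\dot\mu\in\sum_{x\in[d]}\mu_x\Gamma_x(U(\mu)),\qquad \vr\,\vec1=H(U(\mu))+\frac{d}{dt}U(\mu)+F(\mu).
\end{equation}

\begin{proposition}[Ergodic Master Equation]\label{prop:ME}
Let $\lambda>0$. The path from each $\eta$ is unique. Equation \eqref{ME} has a Lipschitz solution $(\bar\vr,U_0)$, unique up to adding a multiple of $\vec1$ to $U_0$. The function $U_0$ is strictly monotone, and $u=\Pi U_0(\mu)$ along every path. Every classical solution is a Lipschitz solution.
\end{proposition}

\subsection{Chattering}
A nonzero solution $w$ of \eqref{VI} is called an {\it entry velocity}, and $\calW$ denotes the set of these. Thus
\[
\calW=\{w\ne0:\ w\in Z(-Mw)\}.
\]
We call $w\in\calW$ {\it nondegenerate} if $w\in\ri Z(-Mw)$.

\begin{theorem}[Chattering Criterion]\label{thm:main}
Assume \eqref{FM}.
\begin{enumerate}[(i)]
\item If $\calW=\emptyset$, then every nonstationary path chatters. Moreover, there are $\beta\in(0,1)$ and $s_0>0$ such that, for $0<s\le s_0\wedge T$, an action that is not optimal at time $T-s$ is used on a subset of $[T-s,T-\beta s]$ of positive measure. The hypothesis holds whenever $M$ is skew-symmetric.
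\item If $d$ is even, then $\calW\ne\emptyset$. If $d$ is odd and the rates are free, then \eqref{FM} and $\calW=\emptyset$ hold for a nonempty $\mathcal C^1$-open set of strongly monotone couplings.
\item If $M$ is symmetric, as it is in a potential game, then no path chatters.
\item Let $\lambda>0$. A nondegenerate $w\in\calW$ is the left derivative at arrival of some path, and every such path is regular. If all entry velocities are nondegenerate, then each nonstationary path is regular or chatters, and they all chatter if and only if $\calW=\emptyset$. For fixed $Z$, this nondegeneracy holds for almost every positive definite $M$, and for almost every symmetric one.
\item Let $\lambda>0$ and $d=3$. Either no path chatters, or every nonstationary path chatters and winds around $\bar\mu$ infinitely many times.
\end{enumerate}
\end{theorem}

The next result concerns rock--paper--scissors with congestion. Take $d=3$, free rates, and
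\begin{equation}\label{RPS}
F(x,\eta)=b\,\eta_x+\eta_{x+1}-\eta_{x-1},\qquad b\ge0,
\end{equation}
with indices modulo $3$. Here $\lambda=b$, $\bar u=0$, $\bar\mu$ is uniform, and \eqref{FM} holds. A player uses the rate $\fra_u$ toward states with lower $u$, and $\fra_l$ toward states with higher $u$.

\begin{theorem}[Rock--Paper--Scissors]\label{thm:RPS}
For the game \eqref{RPS} and any $0<\fra_l<\fra_u$, the following hold.
\begin{enumerate}[(i)]
\item If $b<3$, every nonstationary path chatters. If $b\ge3$, none does, and if $b>3$ they are all regular.
\item Let $b<3$. Shortly before arrival, the ranking of the three states by $u$ runs cyclically through all six orders. The switching times $t_k\uparrow T$ satisfy $(T-t_{k+1})/(T-t_k)\to q$, where $q$ is the unique root in $(0,1)$ of
\begin{equation}\label{quartic}
(b+3)q^4+3(b-1)q^3-6q^2-3(b+1)q+3-b=0.
\end{equation}
For $b=0$ this gives $q+q^{-1}=(1+\sqrt{17})/2$, so $q=0.4805\ldots$
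\item If $0<b<3$, then $U_0$ is not differentiable at $\mu(t_k)$ for all large $k$. In particular, \eqref{ME} has no classical solution.
\end{enumerate}
\end{theorem}

The last theorem does not assume \eqref{FM}. It shows that an even number of states is no protection against chattering.

\begin{theorem}[Partial Mixing]\label{thm:partial}\leavevmode
\begin{enumerate}[(i)]
\item Assume that $\lambda>0$, $0\in\ri Z$, $\dim Z\ge1$, and $\calW=\emptyset$. Then for Lebesgue-a.e. $\eta$ in a neighborhood of $\bar\mu$ there is $T\in(0,\iy)$ such that the path from $\eta$ chatters at $T$, and $\Gamma_x(u(t))=\Gamma_x(\bar u)$ for all $x$ and $t\ge T$.
\item For every $d\ge3$ and free rates, the hypotheses of (i) hold for a nonempty $\mathcal C^1$-open set of couplings.
\end{enumerate}
\end{theorem}

\begin{remark}
Parts (iii)--(v) of Theorem \ref{thm:main} concern the arrival time only, and do not exclude accumulations of switches at earlier times. When $d\ge4$, $M$ is not symmetric, and $\calW\ne\emptyset$, we do not determine whether some paths chatter.
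\end{remark}

\section{Preliminary Lemmas}\label{sec:lemmas}

The first lemma identifies the optimal action sets near $\bar u$ with the faces of $Z$.

\begin{lemma}\label{lem:poly}\leavevmode
\begin{enumerate}[(a)]
\item For each $y$, one has $Z(y')\subseteq Z(y)$ for all $y'$ near $y$.
\item There is $\delta_0>0$ such that, for $|v|\le\delta_0$,
\[
H_x(\bar u+v)=H_x(\bar u)+\min_{a\in\Gamma_x(\bar u)}a\cdot v,\qquad \Gamma_x(\bar u+v)=\argmin_{a\in\Gamma_x(\bar u)}a\cdot v.
\]
\item A face $G=Z(y)$ equals $\sum_x\bar\mu_xG_x$, where $G_x:=\argmin_{a\in\Gamma_x(\bar u)}a\cdot y$. For $|v|\le\delta_0$, one has $Z(v)\subseteq G$ if and only if $\Gamma_x(\bar u+v)\subseteq G_x$ for all $x$. The same holds with equalities in place of inclusions.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) holds because $Z$ has finitely many vertices. By ($A_2$), $H_x$ is a minimum of finitely many affine functions, and $\Gamma_x$ is the convex hull of the gradients of the active ones. Near $\bar u$, only functions that are active at $\bar u$ can be active. This gives (b). For (c), note that $\sum_x\bar\mu_xa_x$, with $a_x\in\Gamma_x(\bar u)$, minimizes a linear form over $Z$ if and only if each $a_x$ minimizes it over $\Gamma_x(\bar u)$.
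\end{proof}

The next two lemmas are versions of \cite[Lemmas 3.4 and 3.6]{CZ}.

\begin{lemma}\label{lem:v}
Let $h(t)$ be measurable rate matrices with rates in $[\fra_l,\fra_u]$. If $v:[0,L]\to\calM_0$ solves $-\dot v=\Pi(hv+A)$, then, with $c=d\fra_l$,
\[
|v(t)|\le Ce^{-c(L-t)}|v(L)|+C\int_t^Le^{-c(\sigma-t)}|A(\sigma)|\,d\sigma.
\]
\end{lemma}

\begin{proof}
Write $h=h'+\fra_l(\vec1\,\vec1^{\top}-d\,\Id)$, where $h'$ is again a rate matrix. Modulo multiples of $\vec1$, we have $-\dot v=-cv+h'v+A$. The evolution operators of $h'$ are stochastic matrices, so they do not increase $\max_xv_x-\min_xv_x$. This quantity is a norm on $\calM_0$, and Duhamel's formula gives the claim.
\end{proof}

\begin{lemma}[Duality]\label{lem:dual}
Let $(u,\mu)$ and $(\tilde u,\tilde\mu)$ solve \eqref{MFG} with controls $\al$ and $\tilde\al$. Set $v=u-\tilde u$ and $m=\mu-\tilde\mu$. Then $\al_x\cdot v\le H_x(u)-H_x(\tilde u)\le\tilde\al_x\cdot v$ and
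\[
\frac{d}{dt}(v\cdot m)\le-\lambda|m|^2+\sum_x\tilde\mu_x\big[H_x(u)-H_x(\tilde u)-\tilde\al_x\cdot v\big]\le-\lambda|m|^2.
\]
\end{lemma}

\begin{proof}
The first claim follows from the definition of $H$ as a minimum. By \eqref{MFG}, the derivative of $v\cdot m$ equals
\[
-(F(\mu)-F(\tilde\mu))\cdot m-\sum_x\mu_x\big[H_x(u)-H_x(\tilde u)-\al_x\cdot v\big]+\sum_x\tilde\mu_x\big[H_x(u)-H_x(\tilde u)-\tilde\al_x\cdot v\big].
\]
Now use ($A_4$) and the first claim.
\end{proof}

\begin{lemma}[Extinction]\label{lem:ext}
Let $\Phi,p,n$ be Lipschitz on an interval, with $|\Phi|\le C|p||n|$ and $\dot\Phi\le-c(|p|+|n|^2)$. Then $\Phi$ is nonincreasing, and $p=n=0$ on any nontrivial interval where $\Phi=0$. Wherever $\Phi\ne0$, the real cube root $\Phi^{1/3}$ decreases at a rate of at least $c_1=c_1(c,C)>0$.

If the interval is $\R_+$ and $\Phi$ is bounded, then there is $T\le\Phi(0)^{1/3}/c_1$ such that $p=n=0$ on $[T,\iy)$ and $\Phi(t)\ge c_1^3(T-t)^3$ on $[0,T]$.
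\end{lemma}

\begin{proof}
Young's inequality gives $(|p||n|)^{2/3}\le|p|+|n|^2$, so $\dot\Phi\le-3c_1|\Phi|^{2/3}$. The first part follows. On $\R_+$, a negative value would force $\Phi\to-\iy$. Hence a bounded $\Phi$ is nonnegative, and we take $T$ to be its first zero.
\end{proof}

We now set up coordinates adapted to a face. Let $G$ be a face of $Z$, possibly $Z$ itself, and let $w\in\ri G$. Let $E$ and $E_x$ be the linear spaces parallel to $G$ and $G_x$. Let $P$ be the orthogonal projection onto $E$, and set $M_E:=PM|_E$. We have $E=\sum_xE_x$ and $\ri G=\sum_x\bar\mu_x\ri G_x$. So we may fix rows $a_x\in\ri G_x$ and linear maps $\ell_x:E\to E_x$ with $\sum_x\bar\mu_xa_x=w$ and $\sum_x\bar\mu_x\ell_xe=e$. Define
\begin{equation}\label{chart}
V(v,\mu):=-\Pi\big(H(\bar u)+av+F(\mu)\big),\qquad B(\mu,e):=\sum_x\mu_x(a_x+\ell_xe).
\end{equation}
Then $V(0,\bar\mu)=0$ and $B(\bar\mu,e)=w+e$. For a single solution of \eqref{MFG}, we use the notation
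\begin{equation}\label{vmz}
v:=u-\bar u,\qquad m:=\mu-\bar\mu,\qquad z:=\sum_x\bar\mu_x\al_x.
\end{equation}
By Lemma \ref{lem:poly}, $z\in Z(v)$ at a.e. time at which $|v|\le\delta_0$.

\begin{lemma}[Duality along a face]\label{lem:face}
Let $\lambda>0$, $w\in\ri G$, and $PMw=0$. There are $\delta_1\in(0,\delta_0]$ and $c>0$ with the following property. Consider a solution of \eqref{MFG} on an interval where $|v|+|m|\le\delta\le\delta_1$ and $Z(v)\subseteq G$. Then $p:=Pv$ and $n:=-M_E^{-1}PV(v,\mu)$ satisfy
\[
\dot p=-M_En+O(|p|),\qquad \dot n=z-w+O(\delta),\qquad \frac{d}{dt}(p\cdot n)\le-c(|p|+|n|^2).
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:poly}, $\al_x\in G_x$ and $H_x(u)-H_x(\bar u)=\al_x\cdot v$. Since $\al_x-a_x\in E$, the latter equals $a_x\cdot v+O(|p|)$. Hence $\dot v=V(v,\mu)+O(|p|)$, which gives the first formula. Next, $\dot v=O(\delta)$ and $\dot\mu=z+O(\delta)$. Therefore
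\[
M_E\dot n=P\big(a\dot v+DF(\mu)\dot\mu\big)=PMz+O(\delta)=M_E(z-w)+O(\delta).
\]
The point $z$ minimizes $\zeta\mapsto\zeta\cdot v$ over $G$, and $G-w$ contains a ball of $E$ centered at $0$, of radius $\kappa_G>0$, say. Thus $(z-w)\cdot p\le-\kappa_G|p|$. As $n=O(\delta)$,
\[
\frac{d}{dt}(p\cdot n)\le-\lambda|n|^2-\kappa_G|p|+C\delta|p|.
\]
It remains to take $\delta_1$ small.
\end{proof}

The last lemma of this section supplies the open sets of examples.

\begin{lemma}\label{lem:open}
Fix the sets $\A_x$ and the cost $f$. Let $\bar u\in\calM_0$ and $\bar\mu\in\calP([d])$ be such that $Z=\sum_x\bar\mu_x\Gamma_x(\bar u)$ has even dimension $k\ge2$ and $0\in\ri Z$. Then there is a nonempty $\mathcal C^1$-open set of strongly monotone couplings, each of which has a stationary solution whose polytope $Z'$ satisfies $\dim Z'=k$ and $0\in\ri Z'$, and which has no entry velocity.
\end{lemma}

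\begin{proof}
Use \eqref{chart} with $G=Z$ and $w=0$. Let $Z$ lie between the balls of $E$ centered at $0$ with radii $\kappa<R$. An entry velocity $\xi$ satisfies $M\xi\cdot\xi=\max_{\zeta\in Z}M\xi\cdot\zeta\ge\kappa|PM\xi|$. Hence there is none if
\begin{equation}\label{angle}
M\xi\cdot\xi<\frac{\kappa}{R}|PM\xi|\qquad\text{for all unit vectors }\xi\in E.
\end{equation}
As $k$ is even, there is a skew-symmetric $K$ that maps $E$ isometrically onto itself and vanishes on $E^\perp$. Fix $0<\eps<\kappa/R$ and set
\[
F(\eta):=-H(\bar u)+(\eps\,\Id+K)(\eta-\bar\mu).
\]
This coupling is strongly monotone, $(0,\bar u,\bar\mu)$ solves \eqref{stat}, and \eqref{angle} holds.

Consider the $2(d-1)$ equations $V(v,\mu)=0$ and $B(\mu,e)=0$ in the $2(d-1)$ unknowns $v\in\calM_0\cap E^\perp$, $\mu\in\calP([d])$, and $e\in E$. Their linearization at $(0,\bar\mu,0)$ is
\[
\Pi av+Mm=0,\qquad a^\top m+e=0.
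\]
Multiplying the first equation by $m$ gives $Mm\cdot m=v\cdot e=0$. So $m=0$, then $e=0$, and then $v=0$ because $a$ is irreducible. The zero is therefore nondegenerate, and for $F'$ close to $F$ in $\mathcal C^1$ the equations have a solution $(v,\mu,e)$ near $(0,\bar\mu,0)$.

Since $v\perp E$, Lemma \ref{lem:poly} gives $\Gamma_x(\bar u+v)=\Gamma_x(\bar u)$. Also $a_x+\ell_xe\in\ri\Gamma_x(\bar u)$. Hence $(\bar u+v,\mu)$ is stationary for $F'$, and its polytope spans $E$ and contains $0$ in its relative interior. This polytope is close to $Z$ and the new derivative is close to $M$, so the strict inequality \eqref{angle} persists. So does strong monotonicity.
\end{proof}

\section{Proofs of Propositions \ref{prop:paths} and \ref{prop:ME}}\label{sec:props}

\subsection{Proof of Proposition \ref{prop:paths} (i)}
Fix $L>0$. Let $\mathcal K$ be the compact convex set of curves $\nu:[0,L]\to\calP([d])$ with $\nu(0)=\eta$ and Lipschitz constant at most $\max_x\max_{a\in\A_x}|a|$. For $\nu\in\mathcal K$, let $u^\nu$ solve the first equation of \eqref{MFG} with $\nu$ in place of $\mu$ and $u^\nu(L)=0$. Assign to $\nu$ the set of $\mu\in\mathcal K$ such that $\dot\mu\in\sum_x\mu_x\Gamma_x(u^\nu)$ a.e. This set is nonempty, and it is convex because the sets $\Gamma_x$ are convex. The correspondence has a closed graph by the closure theorem. The Kakutani--Fan--Glicksberg theorem gives a solution of \eqref{MFG} on $[0,L]$.

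Since $H_x(u)=\al_x\cdot u+f(x,\al_x)$, Lemma \ref{lem:v} shows that every solution on $[0,L]$ satisfies
\begin{equation}\label{ubound}
|u(t)|\le C+Ce^{-c(L-t)}|u(L)|.
\end{equation}
Letting $L\to\iy$ along a subsequence, we obtain a path by the Arzel\`a--Ascoli and closure theorems. Note that \eqref{ubound} also gives $|u|\le C$ on every path.

\subsection{Proof of Proposition \ref{prop:paths} (ii) and (iii)}
Set $g(\eta):=\Pi(F(\eta)-F(\bar\mu))$. We claim that $|g(\eta)|\ge c|\eta-\bar\mu|$ on $\calP([d])$. This holds near $\bar\mu$ because $M$ is invertible, so by compactness it suffices to exclude other zeros. If $g(\eta)=0$, then ($A_4$) gives
\[
g(\bar\mu+r\xi)\cdot(\bar\mu+r\xi-\eta)\ge0
\]
for $\xi\in\calM_0$ and small $r$ of either sign. Thus $M\xi\cdot(\bar\mu-\eta)=0$ for all $\xi$, and $\eta=\bar\mu$.

Use the notation \eqref{vmz}, and let $Z$ contain the ball of radius $\kappa>0$ centered at $0$. Apply Lemma \ref{lem:dual} against the stationary solution, for which $\sum_x\bar\mu_x\tilde\al_x=0$. Since $H_x(u)-H_x(\bar u)\le a\cdot v$ for every $a\in\Gamma_x(\bar u)$,
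\[
\frac{d}{dt}(v\cdot m)\le\sum_x\bar\mu_x\big[H_x(u)-H_x(\bar u)\big]\le\min_{\zeta\in Z}\zeta\cdot v\le-\kappa|v|.
\]
Also $\dot v=-g(\mu)+O(|v|)$, so $\frac{d}{dt}(v\cdot g(\mu))\le-|g(\mu)|^2+C|v|$. For a small fixed $\eps>0$, the function $\Phi:=v\cdot(m+\eps g(\mu))$ therefore satisfies
\[
|\Phi|\le C|v||m|,\qquad \dot\Phi\le-c(|v|+|m|^2).
\]

For a path, Lemma \ref{lem:ext} gives the arrival time $T\le C$ and the bound $|v||m|\ge c(T-t)^3$. The upper bounds in \eqref{rates} follow from $|\dot m|\le C$, $|\dot v|\le C(|v|+|m|)$, and Gronwall's inequality. Together with the bound on $|v||m|$, they imply the lower bounds.

In the setting of (iii), \eqref{ubound} bounds $|\Phi|$ in terms of $R$. By Lemma \ref{lem:ext}, $\Phi$ can be positive only on an initial interval and negative only on a final interval, each of length at most some $T_*=T_*(R)$. In between, $v=m=0$. Extending the solution by $(\bar u,\bar\mu)$ after $L-T_*$ gives a path. \qed

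\subsection{Proof of Proposition \ref{prop:ME}}
Let $v$ and $m$ be the differences of two paths, and set $\calI(t):=\int_t^\iy|m|^2$. By Lemma \ref{lem:dual} and the boundedness of $v\cdot m$, we have $\calI(0)<\iy$. As $m$ is Lipschitz, $|m(t)|^3\le C\calI(t)\to0$. Integrating the duality inequality gives the first of the estimates
\begin{equation}\label{I}
\lambda\,\calI(t)\le v(t)\cdot m(t),\qquad |v(t)|\le C\,\calI(t)^{1/2}.
\end{equation}
For the second, Lemma \ref{lem:dual} lets us write $H(u)-H(\tilde u)=hv$, with $h_x$ a measurable convex combination of $\al_x$ and $\tilde\al_x$. Then apply Lemma \ref{lem:v} with $L\to\iy$, and Cauchy--Schwarz.

By \eqref{I}, $\calI\le C|m|^2=-C\dot\calI$. Hence $\calI(t)\le Ce^{-ct}|m(0)|^2$, and
\begin{equation}\label{stab}
\int_0^\iy(|v|+|m|)\,dt\le C|m(0)|,\qquad \sup_{t\ge0}\,(|v|+|m|)\le C|m(0)|^{2/3}.
\end{equation}
In particular, paths are unique and converge to $(\bar u,\bar\mu)$. With $(u,\mu)$ the path from $\eta$, define
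\[
U_0(\eta):=\bar u+\int_0^\iy\big(H(u)+F(\mu)-\bar\vr\,\vec1\big)\,dt.
\]
By \eqref{stab}, the integral converges and $U_0$ is Lipschitz. By \eqref{MFG}, $\Pi U_0(\eta)=u(0)$. Time shifts of paths are paths, so $u=\Pi U_0(\mu)$ and \eqref{lipsol} holds. Strict monotonicity follows from \eqref{I}.

If $(\vr,U)$ is a Lipschitz solution, then $(\Pi U(\mu),\mu)$ is the path from $\eta$. Taking $\eta=\bar\mu$ gives $\vr=\bar\vr$ and $\Pi U(\bar\mu)=\bar u$. Integrating \eqref{lipsol} over $\R_+$ then gives $U-U_0=U(\bar\mu)-\bar u\in\R\vec1$.

Finally, let $(\vr,U)$ be classical. The set of matrices $a$ that satisfy \eqref{ME} at $\eta$ is nonempty, compact, convex, and upper semicontinuous in $\eta$. So the equation $\dot\mu=\sum_x\mu_xa_x$ has a solution with $a$ in this set at $\mu(t)$ for a.e. $t$. (Extend the set-valued map by projecting onto the simplex; Kolmogorov's equation keeps $\mu$ in the simplex.) The chain rule gives \eqref{lipsol}. \qed

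\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

\subsection{Preliminary Results: The Tangent System}
Consider a nonstationary path, use the notation \eqref{vmz}, and put $s:=T-t$. By \eqref{rates}, ($A_3$), and Lemma \ref{lem:poly}, for small $s$ we have
\begin{equation}\label{local}
\dot v=-Mm+O(s^2),\qquad \dot m=z+O(s),\qquad z\in Z(v).
\end{equation}

\begin{lemma}\label{lem:entry}
If $\mu$ has a left derivative $w$ at $T$, then $w\in\calW$, $v=-\frac12s^2Mw+o(s^2)$, and $Z(v)\subseteq Z(-Mw)$ for small $s>0$. If $M$ is positive definite, then $\calW$ is finite.
\end{lemma}

\begin{proof}
We have $m=-sw+o(s)$, and $w\ne0$ by \eqref{rates}. Integrating \eqref{local} gives the expansion of $v$, and Lemma \ref{lem:poly}(a) gives the inclusion. Hence $w=\lim_{s\to0}s^{-1}\int_t^Tz$ belongs to the compact convex set $Z(-Mw)$.

If $w,w'\in\calW$ and $Z(-Mw)=Z(-Mw')$, then both $Mw$ and $Mw'$ are orthogonal to $w-w'$. For positive definite $M$ this forces $w=w'$. As $Z$ has finitely many faces, $\calW$ is finite.
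\end{proof}

A {\it tangent solution} is a Lipschitz solution on $\R_+$ of
\begin{equation}\label{TS}
\dot v=-Mm,\qquad \dot m\in Z(v)
\end{equation}
that vanishes for large $t$. This class is invariant under forward time shifts and under the rescalings $(v,m)\mapsto(\rho^2v(\cdot/\rho),\rho m(\cdot/\rho))$, $\rho>0$.

\begin{lemma}\label{lem:blow}\leavevmode
\begin{enumerate}[(a)]
\item Let $t_k\uparrow T$ and $s_k=T-t_k$. Along a subsequence, the blow-ups
\[
v_k(t):=s_k^{-2}v(t_k+s_kt),\qquad m_k(t):=s_k^{-1}m(t_k+s_kt)
\]
converge, in $\mathcal C^1$ and uniformly respectively, to a tangent solution. Both of its components are nonzero on $[0,1)$ and vanish on $[1,\iy)$.
\item If two tangent solutions satisfy $v(0)=\tilde v(0)$ or $m(0)=\tilde m(0)$, then a.e.
\[
M(m-\tilde m)\cdot(m-\tilde m)=0,\qquad \dot{\tilde m}\in Z(v),\qquad \dot m\in Z(\tilde v).
\]
In particular, they coincide if $M$ is positive definite.
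\end{enumerate}
\end{lemma}

\begin{proof}
The $m_k$ are equi-Lipschitz. By \eqref{local}, $\dot v_k=-Mm_k+O(s_k)$, and $\dot m_k$ is within $O(s_k)$ of $Z(v_k)$. So (a) follows from \eqref{rates} and the Arzel\`a--Ascoli and closure theorems. For (b), compute
\[
\frac{d}{dt}\big[(v-\tilde v)\cdot(m-\tilde m)\big]=-M(m-\tilde m)\cdot(m-\tilde m)+v\cdot(\dot m-\dot{\tilde m})+\tilde v\cdot(\dot{\tilde m}-\dot m).
\]
The three terms on the right are nonpositive, and their sum has integral zero over $\R_+$. Hence each vanishes a.e.
\end{proof}

\subsection{Proof of (i)}
The first claim follows from Lemma \ref{lem:entry}. For the second, integrate \eqref{local} twice to get
\begin{equation}\label{taylor}
y:=-\frac{2v(t)}{s^2}=Mw+O(s),\qquad\text{where}\quad w:=\frac{2}{s^2}\int_t^T(\sigma-t)z(\sigma)\,d\sigma\in Z.
\end{equation}
By \eqref{rates}, $c\le|y|\le C$, so $|w|\ge c$ for small $s$. The continuous function $\phi(w):=\max_{\zeta\in Z}Mw\cdot(\zeta-w)$ is positive on $Z\setminus\{0\}$ because $\calW=\emptyset$. Thus $\phi(w)\ge c$.

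Suppose that $\al_x(\sigma)\in\Gamma_x(u(t))$ for all $x$ and a.e. $\sigma\in[t,T-\beta s]$. For these $\sigma$, the point $z(\sigma)$ maximizes $\zeta\mapsto y\cdot\zeta$ over $Z$. The remaining interval has weight at most $2\beta$ in the average defining $w$. Hence $\max_{\zeta\in Z}y\cdot(\zeta-w)\le C\beta$, and \eqref{taylor} gives $\phi(w)\le C(\beta+s)$. This is a contradiction for small $\beta$ and $s$.

Finally, every $w\in\calW$ satisfies $Mw\cdot w\ge\kappa|Mw|>0$, which is impossible if $M$ is skew-symmetric.

\subsection{Proof of (ii)}
We use the natural map of the variational inequality, as in \cite{FP}. Let $\pi_Z$ be the nearest point projection onto $Z$, and define $\chi(w):=w-\pi_Z(w+Mw)$ on $\calM_0$. The zero set of $\chi$ is $\calW\cup\{0\}$. Since $\chi-\Id$ is bounded, $\chi$ has Brouwer degree $1$ on large balls. Near $0$ we have $\chi(w)=-Mw$. By ($A_4$) and \eqref{FM}, $M+r\,\Id$ is invertible for every $r\ge0$, so $\det M>0$. The index of $\chi$ at $0$ is therefore $(-1)^{d-1}$. If $d$ is even, there must be another zero.

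If $d$ is odd and the rates are free, take $\bar u=0$ and $\bar\mu$ uniform. Then
\begin{equation}\label{zonotope}
Z=\frac{\fra_u-\fra_l}{d}\sum_{x<y}[-1,1]\,e_{xy}
\end{equation}
has even dimension $d-1$ and contains $0$ in its interior. Lemma \ref{lem:open} applies.

\subsection{Proof of (iii)}
Here $M$ is symmetric and positive definite. Set $X:=m/s$ and $Y:=v/s^2$, and let a prime denote the derivative with respect to $\tau:=-\log s$. By \eqref{rates}, $X$ and $Y$ are bounded and bounded away from zero. By \eqref{local},
\begin{equation}\label{XY}
X'=z+X+O(s),\qquad Y'=D+O(s),\qquad\text{where } D:=2Y-MX.
\end{equation}

Consider the energy $\mathcal E:=\frac12Mm\cdot m+\min_{\zeta\in Z}\zeta\cdot v$. Since $z$ attains the minimum, the derivative in $t$ of the second term is $z\cdot\dot v$ a.e. By the symmetry of $M$ and \eqref{local},
\[
\dot{\mathcal E}=Mm\cdot\dot m+z\cdot\dot v=O(s^2).
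\]
As $\mathcal E(T)=0$, we get $\mathcal E=O(s^3)$, that is, $z\cdot Y=-\frac12MX\cdot X+O(s)$. With \eqref{XY}, this gives
\begin{align*}
(X\cdot Y)'&=3X\cdot Y-\tfrac32MX\cdot X+O(s),\\
(M^{-1}Y\cdot Y)'&=4M^{-1}Y\cdot Y-2X\cdot Y+O(s).
\end{align*}
We obtain the monotonicity formula
\[
\big(M^{-1}Y\cdot Y-\tfrac23X\cdot Y\big)'=M^{-1}D\cdot D+O(e^{-\tau}).
\]
The quantity being differentiated is bounded, so $D$ is square integrable near $\tau=\iy$. It is also Lipschitz in $\tau$, and hence $D\to0$.

Let $X(\tau_k)\to-w$ for some $\tau_k\to\iy$. Then $w\ne0$. Since $Y'\to0$ and $D\to0$, we have $Y\to-\frac12Mw$ and $X\to-w$ uniformly on $[\tau_k,\tau_k+1]$. For large $k$, Lemma \ref{lem:poly}(a) gives $z\in Z(-Mw)$ on this interval. Integrating the first equation in \eqref{XY} gives $\int_{\tau_k}^{\tau_k+1}z\,d\tau\to w$. Therefore $w\in\calW$. The set of limit points of $X$ is connected, and $\calW$ is finite. So $X$ converges, which means that $\mu$ has a left derivative at $T$.

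\subsection{Proof of (iv)}
Let $w$ be nondegenerate and put $G:=Z(-Mw)$. Then $w\in\ri G$ and $PMw=0$. We use the coordinates \eqref{chart}.

{\bf Existence of a path.} The equation
\[
P\big(aV(v,\mu)+DF(\mu)B(\mu,e)\big)=0
\]
is affine in $e\in E$, with Lipschitz coefficients. At $(v,\mu)=(0,\bar\mu)$ it reads $M_Ee=0$. Near that point it therefore has a Lipschitz solution $e(v,\mu)$ with $e(0,\bar\mu)=0$. For small $T>0$, solve
\[
\dot v=V(v,\mu),\qquad \dot\mu=B(\mu,e(v,\mu)),\qquad (v,\mu)(T)=(0,\bar\mu)
\]
backward on $[0,T]$. By the choice of $e$, we have $P\ddot v=0$. Since $v(T)=\dot v(T)=0$, it follows that $Pv\equiv0$.

Moreover, $\dot\mu(T)=w$ and $v=-\frac12s^2Mw+O(s^3)$. So $Z(v)\subseteq G$ for small $s>0$, and $Pv=0$ gives $Z(v)=G$. By Lemma \ref{lem:poly}, $\Gamma_x(\bar u+v)=G_x$ and $H(\bar u+v)=H(\bar u)+av$. Also $a_x+\ell_xe\in G_x$ for small $s$. Hence $(\bar u+v,\mu)$, extended by $(\bar u,\bar\mu)$ after $T$, is a path with left derivative $w$.

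{\bf Regularity.} Take any path with left derivative $w$. By Lemma \ref{lem:entry}, Lemma \ref{lem:face} applies on a left neighborhood of $T$. There $\Phi:=p\cdot n$ is nonincreasing and tends to $0$ at $T$. If $\Phi$ were positive throughout, Lemma \ref{lem:ext} would give $\Phi\ge cs^3$. But $n=O(s)$, and $p=o(s^2)$ because $PMw=0$. So $\Phi$ vanishes on a left neighborhood of $T$, and so does $p$. There $Z(v)=G$ and $\Gamma_x(u)=G_x$, which shows that the path is regular.

The assertions for the case where all entry velocities are nondegenerate now follow from Lemma \ref{lem:entry}.

{\bf Genericity.} Let $G$ be a proper face, with parallel space $E$, and let $M$ be positive definite. The affine hull of $G$ contains a unique point $w_G(M)$ with $Mw_G(M)\perp E$, and this point is a rational function of $M$. A degenerate entry velocity $w$ lies in the relative interior of a face $G$ strictly contained in the proper face $G':=Z(-Mw)$. For each such pair of faces, fix a vector $\xi\notin E$ parallel to $G'$. Then $w=w_G(M)$ and
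\[
Mw_G(M)\cdot\xi=0.
\]
It suffices to show that this rational equation fails for one symmetric positive definite $M$. Take $w_0\in G$. The affine hull of $G'$ does not contain $0$, so $w_0$, $\xi$, and a basis of $E$ are linearly independent. Hence some inner product makes $w_0$ orthogonal to $E$ but not to $\xi$. Its matrix is the required $M$.

\subsection{Proof of (v)}
Now $\calM_0$ is a plane. We first consider a tangent solution, as in Lemma \ref{lem:blow}(a), whose component $m$ stays on a fixed ray $\R_+\xi$. On $[0,1)$, $v$ is a positive multiple of $M\xi$, so $\dot m\in Z(M\xi)\cap\R\xi$. On $Z(M\xi)$ the form $\zeta\mapsto M\xi\cdot\zeta$ is a negative constant, whereas $M\xi\cdot\xi>0$. The intersection is therefore a single point $w$, which is a negative multiple of $\xi$. Consequently,
\begin{equation}\label{ray}
w\in\calW,\qquad m(0)=-w,\qquad\text{and $w$ is determined by the ray.}
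\end{equation}

Let $\vartheta:[0,T)\to\R$ be a continuous polar angle of $m$ along a nonstationary path. We claim that $\vartheta$ has a limit in $[-\iy,\iy]$. If not, choose
\[
\liminf\vartheta<\varphi^-<\varphi<\varphi^+<\limsup\vartheta
\]
so that the ray of angle $\varphi$ misses the finite set $-\calW$. There are intervals $[t_k,t_k']$, with $t_k\uparrow T$, on which $\vartheta$ goes from $\varphi$ to $\varphi^+$ while staying at least $\varphi$. By \eqref{rates}, $|\dot\vartheta|\le C/s$, so $t_k'-t_k\ge cs_k$. Blowing up at $t_k$ gives a tangent solution that starts on the ray and whose angle is at least $\varphi$ for a positive time. Using $\varphi^-$, we get another whose angle is at most $\varphi$ for a positive time.

By Lemma \ref{lem:blow}(b), all tangent solutions that start on this ray are rescalings of one another. They therefore stay on the ray for a positive time. Restarting at later times shows that they stay on it until they vanish. This contradicts \eqref{ray} and the choice of $\varphi$, and proves the claim.

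If the limit of $\vartheta$ is finite, then all blow-up limits lie on one ray, and \eqref{ray} gives $m/s\to-w$. If the limit is infinite, the path winds around $\bar\mu$ infinitely many times and, by \eqref{rates}, chatters.

It remains to show that paths of both kinds cannot coexist. Suppose they do, and lift both to the plane with coordinates $(\vartheta,\log|m|)$. The first lies in a vertical strip and descends to $-\iy$, and so do its translates by multiples of $2\pi$. The second also descends to $-\iy$, and its angle is unbounded. It therefore crosses one of the translated strips from side to side below the starting height of the first path. The two lifted curves must then meet. So the two paths pass through a common point other than $\bar\mu$. By Proposition \ref{prop:ME}, they coincide afterward up to a time shift, which is a contradiction. \qed

\section{Proof of Theorem \ref{thm:RPS}}\label{sec:RPS}

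By \eqref{zonotope}, $Z$ is a regular hexagon. The map $m\mapsto(m_{x+1}-m_{x-1})_x$ acts on $\calM_0$ as $\sqrt3$ times a quarter turn. We may therefore identify $\calM_0$ isometrically with $\mathbb C$ so that
\[
M=b-i\sqrt3=|M|e^{-i\theta},\qquad\theta\in(0,\pi/2],
\]
and so that the vertices of $Z$ are $R\omega^k$, where $\omega:=e^{i\pi/3}$ and $R>0$. Note that $\theta>\pi/6$ if and only if $b<3$. We have $Z(v)=\{R\omega^k\}$ exactly when $-v\in\omega^kS$, where $S:=\{y\ne0:|\arg y|<\pi/6\}$. These six sectors correspond to the six strict orderings of the coordinates of $v$. We call the rays between them {\it walls}.

\subsection{Proof of (i)}
The angle between a boundary point of a regular hexagon centered at $0$ and an outward normal at that point is at most $\pi/6$. So $\calW=\emptyset$ for $b<3$, and Theorem \ref{thm:main}(i) applies.

For $b>3$, each vertex is a nondegenerate entry velocity. Any other entry velocity lies in the relative interior of an edge, and so is nondegenerate too. By Theorem \ref{thm:main}(iv) and (v), every nonstationary path is regular.

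For $b=3$, it suffices by Theorem \ref{thm:main}(v) to find one nonstationary path that does not chatter. Let $\gamma:=\fra_u-\fra_l$. When $v_1<v_2<v_3$, the optimal rate matrix is
\[
a=\fra_l(\vec1\,\vec1^{\top}-3\,\Id)+\gamma N,\qquad N:=\begin{pmatrix}0&0&0\\1&-1&0\\1&1&-2\end{pmatrix}.
\]
Set $w:=a^\top\bar\mu=\frac{2\gamma}{3}(1,0,-1)$. Solve the linear system $\dot m=w+a^\top m$, $-\dot v=\Pi av+Mm$ backward from $v(T)=m(T)=0$. The terms containing $\fra_l$ cancel at third order, and we find
\[
v=-\frac{s^2}{2}Mw+\frac{\gamma s^3}{6}\big(MN^\top w-\Pi NMw\big)+O(s^4).
\]
Up to the common factor $2\gamma/3$,
\[
Mw=(4,-2,-2),\qquad MN^\top w=(-6,0,6),\qquad NMw=(0,6,6).
\]
Hence $v_2-v_1=2\gamma s^2+O(s^3)$ and $v_3-v_2=\frac23\gamma^2s^3+O(s^4)$. Both are positive for small $s>0$. So $a$ is indeed optimal, and for small $T$ we obtain a path with left derivative $w$.

\subsection{Proof of (ii)}
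{\bf A self-similar tangent solution.} Dividing $m$ by $R$ and $v$ by $R|M|$, we may take $R=|M|=1$ in \eqref{TS}. With $y:=-v$, the system says that $\dot y=e^{-i\theta}m$, and that $\dot m=\omega^k$ while $y\in\omega^kS$. For $q\in(0,1)$, consider the arc on $[0,1]$ with $\dot m=1$, $\dot y=e^{-i\theta}m$, and
\[
m(0)=-\frac{1}{1-q\omega},\qquad y(0)=\frac{e^{-i\theta}(1+q\omega)}{2(1-q\omega)(1-q^2\omega)}.
\]
Direct integration gives
\begin{equation}\label{selfsim}
m(1)=q\omega\,m(0),\qquad y(1)=q^2\omega\,y(0).
\end{equation}
We have $\arg y(0)=\psi(q)-\theta$, where
\[
\psi(q):=\arg(1+q\omega)-\arg(1-q\omega)-\arg(1-q^2\omega).
\]
This is a sum of three strictly increasing functions on $[0,1]$, with $\psi(0)=0$ and $\psi(1)=5\pi/6$. Since $\theta\in(\pi/6,\pi/2]$, there is a unique $q\in(0,1)$ with $\arg y(0)=-\pi/6$. It is also the only $q\in(0,1)$ for which $e^{i\pi/6}y(0)$ is real. The latter condition says that
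\[
\big(\sqrt3(b+1)+i(b-3)\big)\,(1+q\omega)(1-q\bar\omega)(1-q^2\bar\omega)
\]
is real, that is,
\[
(b-3)(2-3q^2-3q^3+q^4)+3(b+1)(2q+q^2-q^3-q^4)=0.
\]
This is \eqref{quartic}. Fix this $q$. By \eqref{selfsim}, $\arg y(1)=\pi/6$.

We check that $y(t)\in S$ for $0<t<1$. Let $l_\pm:=\operatorname{Im}(e^{\pm i\pi/6}y)$, so that $y\in S$ means $l_-<0<l_+$. Both functions are concave, because $\ddot l_\pm=\sin(\pm\pi/6-\theta)<0$. From $l_+(0)=0<l_+(1)$ we get $l_+>0$ on $(0,1]$ and $\dot l_+(0)>0$. By \eqref{selfsim}, $\dot l_-(1)=q\,\dot l_+(0)>0$. Since $l_-(1)=0$, concavity gives $l_-<0$ on $[0,1)$. Thus the arc solves \eqref{TS}, and it meets both walls transversally.

By \eqref{selfsim}, we can continue the arc by its copies rotated by $\omega^k$ and rescaled by $\rho=q^k$, for $k\ge1$, and by zero after time $1/(1-q)$. We call this tangent solution a {\it spiral}, and likewise its rescalings and its rotations by powers of $\omega$. Between consecutive wall crossings of a spiral, the time left until arrival is multiplied by $q$.

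{\bf Every tangent solution that starts on a wall is a spiral.} Let $(\tilde v,\tilde m)$ be a tangent solution with $\tilde v(0)\ne0$ on a wall. Take the spiral $(v,m)$ with $v(0)=\tilde v(0)$, and apply Lemma \ref{lem:blow}(b). Before the spiral vanishes, $Z(v)$ is a.e. a single point, so $\dot{\tilde m}=\dot m$. Afterward, $0=\dot m\in Z(\tilde v)$. This forces $\tilde v=0$, and then $\tilde m=0$. Hence the two solutions coincide. This argument also covers $b=0$.

{\bf Conclusion.} For a nonstationary path, let $\mathcal S$ be the set of times $t<T$ at which $v(t)$ is on a wall. This set is closed in $[0,T)$, and it accumulates at $T$ by Theorem \ref{thm:main}(i). Take any sequence in $\mathcal S$ that increases to $T$. By the previous step, every blow-up limit along it is a spiral with arrival time $1$. On $[0,1-q^2)$, such a spiral meets the walls only at times $0$ and $1-q$, and it crosses them transversally and counterclockwise.

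The convergence of $v_k$ is in $\mathcal C^1$, and the sequence was arbitrary. Therefore, at all times $t\in\mathcal S$ close to $T$, the path crosses a wall transversally and counterclockwise. Moreover, the next time $t'\in\mathcal S$ satisfies $(T-t')/(T-t)\to q$ as $t\uparrow T$. This proves (ii).

\subsection{Proof of (iii)}
Fix a large $k$, and shift time so that $t_k=0$. Let $\eta:=\mu(0)$ and $U:=\Pi U_0$, and suppose that $U$ is differentiable at $\eta$. At time $0$, two states $x,y$ exchange their ranks. So the one-sided derivatives of $\mu$ differ by
\[
\xi:=\pm(\fra_u-\fra_l)(\eta_x+\eta_y)e_{xy}\ne0.
\]
Since $u=U(\mu)$ is $\mathcal C^1$ by \eqref{MFG}, we get $DU(\eta)\xi=0$.

Let $(\tilde u,\tilde\mu)$ be the path from $\eta+\eps\xi$, with $\eps\downarrow0$. By \eqref{I},
\begin{equation}\label{small}
\int_0^\iy|\tilde\mu-\mu|^2\,dt=o(\eps^2),\qquad \sup_{t\ge0}|\tilde u-u|=o(\eps).
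\end{equation}
In what follows, constants may depend on $\eta$. By transversality, the distance from $u(t)$ to the walls is at least $ct$ on a fixed interval $[0,\tau]$. So the two paths use the same rates on $[0,\tau]$, except on an initial interval of length $o(\eps)$. On that initial interval, $\tilde\mu-\mu$ changes by $o(\eps)$. On the rest of $[0,\tau]$, it solves a fixed linear equation. Hence $|\tilde\mu-\mu|\ge c\eps$ on $[0,\tau]$, which contradicts \eqref{small}.

By Proposition \ref{prop:ME}, a classical solution would equal $U_0$ up to a constant. So there is none. \qed

\section{Proof of Theorem \ref{thm:partial}}\label{sec:partial}

\subsection{Proof of (i)}
Use Lemma \ref{lem:face} with $G=Z$ and $w=0$, so that $E$ is the span of $Z$. Given $\delta\le\delta_1$, the estimate \eqref{stab} shows that $|v|+|m|\le\delta$ on $\R_+$ for all $\eta$ close enough to $\bar\mu$. By Lemma \ref{lem:ext}, there is $T<\iy$ such that $p=n=0$ on $[T,\iy)$ and
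\begin{equation}\label{pn}
p\cdot n\ge c\,(T-t)^3\qquad\text{on }[0,T],
\end{equation}
with $c$ independent of $\delta$. For $t\ge T$ we have $Z(v)=Z$, and so $\Gamma_x(u)=\Gamma_x(\bar u)$.

If $T=0$, then $PU_0(\eta)=P\bar u$. Two points with this property whose difference lies in $E$ must coincide, because $U_0$ is strictly monotone. Thus the closed set $\{PU_0=P\bar u\}$ meets each translate of $E$ in at most one point. As $\dim E\ge1$, it is null by Fubini's theorem.

Now let $T>0$, and suppose that $\mu$ has a left derivative at $T$. Since $v$ and $F$ are $\mathcal C^1$, the function $n$ has a left derivative $\nu\in E$ at $T$. With $s=T-t$, Lemma \ref{lem:face} gives
\[
n=-s\nu+o(s),\qquad p=-\tfrac12s^2M_E\nu+o(s^2).
\]
By \eqref{pn}, $|\nu|\ge c$. By Lemma \ref{lem:poly}(a), and because $Z\subset E$, we have $z\in Z(p)\subseteq Z(-M\nu)$ for a.e. small $s$. Averaging the relation $\dot n=z+O(\delta)$ over $[T-s,T]$ and letting $s\to0$ yields
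\[
\operatorname{dist}\big(\nu,Z(-M\nu)\big)\le C\delta.
\]
If this occurred for arbitrarily small $\delta$, a limit point of the vectors $\nu$ would be a nonzero $w$ with $w\in Z(-Mw)$. This contradicts $\calW=\emptyset$. So, for $\eta$ in a sufficiently small neighborhood of $\bar\mu$, the path chatters at $T$ whenever $T>0$.

\subsection{Proof of (ii)}
Choose $\bar u\in\calM_0$ with $\bar u_1=\bar u_2=\bar u_3$ and no other equal coordinates. For $y\ne x$, let $a_{xy}$ be $\fra_u$, $\fra_l$, or $(\fra_l+\fra_u)/2$, according to whether $\bar u_y$ is smaller than, larger than, or equal to $\bar u_x$. Then $a_x\in\ri\Gamma_x(\bar u)$. Let $\bar\mu$ be the stationary distribution of $a$. We have $0=\sum_x\bar\mu_xa_x\in\ri Z$, and $Z$ spans the plane generated by $e_{12}$ and $e_{13}$. Lemma \ref{lem:open} with $k=2$ completes the proof. \qed

\end{document}
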